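# The Price of Weight Sharing: Sharp Norm Bounds for Universal Approximation by Fourier Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier attention, the core of the PDE foundation model DPOT, applies one shared MLP to all frequencies. It is a universal approximator, but the known proof does not control the norms of the network. In this paper, we determine how far such control is possible. We consider 1-Lipschitz operators that fix zero, acting on the unit ball of $H^s$ on periodic dyadic grids in dimension $d\ge2$. The networks have unrestricted width and no patchification or normalization layers. We measure the product of their layerwise Lipschitz bounds and the $L^2$ norm of their positional encoding.

Both quantities can be bounded uniformly in the operator, the accuracy and the resolution **if and only if $s>d/4$**. Two layers then suffice, while one layer suffices if and only if $s\ge d/2$. With the product capped at a sufficiently large constant, we find the optimal encoding norm up to constant factors for every $s\ge0$. For small error on the $L^2$ ball with $N$ grid points, it is $N^{1/2}$ for one layer and $N^{1/4}$ at every greater depth. The lower bound for deep networks already holds for constant-speed transport.

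## 1 Introduction

Neural operators are trained to reproduce the solution maps of partial differential equations (PDEs). The Fourier neural operator (FNO) learns a separate matrix for each retained frequency (Li et al., 2020). Fourier attention saves memory by sending every frequency through the same MLP (Guibas et al., 2021). Hao et al. (2024) build DPOT from this layer and state in their Theorem 3.1 that it is universal. Their proof uses two layers on a grid.

Universality does not say what weight sharing costs. A shared MLP is not told which frequency it is processing, so that information must come from the positional encoding. Amplifying a weak encoding takes large Lipschitz constants, and the same constants enter the usual bounds on the growth of noise and rollout errors. On $N$ grid points, the encoding in the proof of Hao et al. has root-mean-square norm at least $N/\sqrt3$, and the Lipschitz constants are not estimated. Can the theorem be improved so that both stay bounded?

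**Our approach:** We show that the uncertainty principle decides this question. Firstly, we record the input modulo a small amplitude in both space and frequency. Two inputs with similar records are close, because their difference cannot be concentrated in both domains. Secondly, we test arbitrary networks on random combs, which are nearly as concentrated in both domains as possible. Such a comb meets little of the encoding at any layer. Our contributions, for the setting of Section 3.1, are as follows:

- We construct two-layer networks whose Lipschitz product is at most an absolute constant. The encoding norm is $O(1)$ for $s>d/4$ and is never more than $O(N^{1/4})$.
- For any fixed cap on the Lipschitz product, we prove a matching lower bound at all depths and widths. It includes the logarithmic growth at $s=d/4$.
- We determine the corresponding rate for one layer. The second layer halves the critical smoothness, and further layers do not lower it.

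## 2 Related Work

We review approximation results for neural operators and the sources of our tools.

### 2.1 Approximation by Neural Operators

The closest result is that of Hao et al. (2024), which rests on the Sumformer theorem of Alberti et al. (2023). Universality is also known for FNO (Kovachki et al., 2021), for operators whose only nonlocal step is an average (Lanthaler et al., 2023), and for Transolver (Wen & Mishra, 2026). Lanthaler & Stuart (2023) and Lanthaler (2024) show that general Lipschitz operators require exponentially many parameters in standard ReLU architectures, and exponentially many bits in any architecture. Our lower bounds allow unlimited parameters and concern explicit linear operators. We know of no earlier norm bounds of this kind for Fourier attention.

### 2.2 Norm Constraints and Uncertainty Principles

Products of layer norms are a standard complexity measure (Bartlett et al., 2017), and constraining them can destroy expressivity (Anil et al., 2019). The uncertainty inequality we use, and the extremal role of combs, are due to Donoho & Stark (1989). Lyubarskii & Vershynin (2010) use uncertainty principles to represent vectors with small coefficients. Recording a signal modulo a threshold is the idea of unlimited sampling (Bhandari et al., 2017). Our combs sit on random rank-one lattices, familiar from numerical integration (Sloan & Joe, 1994).

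## 3 Proposed Method

### 3.1 Overview of the Setting

**Inputs.** Fix $d\ge2$ and $s\ge0$. Let $n\ge4$ be a power of two, $X=(\mathbb Z/n)^d$ and $N=n^d$. For an index $k$, let $|k|$ be the sup norm of its representative in $(-n/2,n/2]^d$, and put $\langle k\rangle=1+|k|$. Feature vectors carry the Euclidean norm. For a field $v$ on $X$, set
$$\|v\|^2=\frac1N\sum_j|v(j)|^2,\qquad \mathcal Fv(k)=\frac1{\sqrt N}\sum_je^{-2\pi i j\cdot k/n}v(j),\qquad \|v\|_s=\|\langle k\rangle^s\mathcal Fv\|.$$
The input set is $B_s=\{u:X\to\mathbb R:\|u\|_s\le1\}$. An operator $\mathcal G:B_s\to\mathbb R^X$ is *admissible* if it is 1-Lipschitz for $\|\cdot\|$ and $\mathcal G(0)=0$.

**Networks.** We use the layers of Hao et al. (2024, Appendix C). Given a positional encoding $p$, which may be any real vector field on $X$, a network computes
$$h_0=R(u,p),\qquad h_l=h_{l-1}+M_l\big(\operatorname{Re}\mathcal F^{-1}K_l(\mathcal Fh_{l-1})\big),\qquad \mathcal N(u,p)=Q(h_L).$$
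The maps $R,K_l,M_l,Q$ are Lipschitz and act identically on every token. Position enters only through $p$. The *error* of the network is $\sup_{u\in B_s}\|\mathcal N(u,p)-\mathcal G(u)\|$, and its *gain* is
$$\Lambda=\max(1,\operatorname{Lip}R)\,\max(1,\operatorname{Lip}Q)\prod_{l=1}^L(1+\ell_l),\qquad \ell_l=\operatorname{Lip}M_l\cdot\operatorname{Lip}K_l .$$
Here $\operatorname{Lip}R$ is taken jointly in both arguments. The lower bounds allow arbitrary Lipschitz maps, so they cover biases, multiple heads and soft-thresholding. The upper bounds use two-layer GELU MLPs acting on real and imaginary parts.

### 3.2 Folding in Both Domains

An encoding of amplitude $\rho$ lets a token move a value of size $\rho$ into a private channel at constant gain. After one Fourier transform, every token holds an isometric copy of all these values. Larger values are first *folded*:
$$f_\rho(x)=\rho e^{ix/\rho}.$$
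The map $f_\rho$ is 1-Lipschitz, and $|f_\rho(x)-f_\rho(x')|\ge|x-x'|/2$ when $|x-x'|\le\rho$. Our one-layer network folds in space. Our two-layer network also folds in frequency.

### 3.3 Random Lattice Combs

Our hard inputs are $\varphi\circ A$, where $\varphi$ is an even bump and $A$ is a random integer matrix of odd determinant. A network with $p=0$ keeps its response concentrated near a lattice in space and on the dual lattice in frequency. A small encoding cannot have substantial mass on most of these lattices. The response therefore stays nearly even when the encoding is switched on, and the network cannot tell left from right.

## 4 Main Results

For accuracy $\varepsilon$, define the bandwidth $\nu=\min(n,\varepsilon^{-1/s})$, with $\nu=n$ if $s=0$. Put
$$Z_1=\nu^{\max(d/2-s,\,0)},\qquad Z_2=\Big(\sum_{k\in\mathbb Z^d,\ |k|\le\nu}\langle k\rangle^{-4s}\Big)^{1/4}.$$
The positive constants $c,C,\varepsilon_0$ depend only on $d$ and $s$. The proofs are in Appendices A and B.

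**Theorem 4.1 (Universal Approximation with Bounded Gain).** *There is an absolute constant $\Lambda_*$ with the following property. For $L\in\{1,2\}$, $0<\varepsilon\le1$ and every admissible $\mathcal G$, some $L$-layer GELU network has error at most $\varepsilon$, gain at most $\Lambda_*$, and $\|p\|\le CZ_L$.*

The lower bounds use two admissible operators, transport and dilation:
$$\mathcal T u(j)=u\big(j-\tfrac n4e_1\big),\qquad \mathcal Du(j)=2^{-d/2}u(2j).$$

**Theorem 4.2 (Lower Bounds).** *Let $0<\varepsilon\le\varepsilon_0$, and consider a network of any width with gain $\Lambda$.*

*(a) At any depth, error at most $\varepsilon$ for $\mathcal T$ implies $\|p\|\ge c\Lambda^{-C}Z_2$.*

*(b) If $L=1$, $s<d/2$ and $\nu\ge C\Lambda$, error at most $\varepsilon$ for $\mathcal D$ implies $\|p\|\ge c\Lambda^{-1}Z_1$.*

**Optimal encoding norm.** Cap the gain at a constant $\Lambda\ge\Lambda_*$. The least encoding norm that suffices for every admissible operator then has the order shown in Table 1. When the conditions on $s$ and $\nu$ in (b) fail, $Z_1$ is bounded, so (a) gives the required lower bound.

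| Regularity | One layer | Two or more layers |
|---|---|---|
| $s=0$ | $N^{1/2}$ | $N^{1/4}$ |
| $0<s<d/4$ | $\nu^{d/2-s}$ | $\nu^{d/4-s}$ |
| $s=d/4$ | $\nu^{d/4}$ | $(\log2\nu)^{1/4}$ |
| $d/4<s<d/2$ | $\nu^{d/2-s}$ | $1$ |
| $s\ge d/2$ | $1$ | $1$ |

*Table 1. Optimal encoding norm for $\varepsilon\le\varepsilon_0$, up to factors depending only on $d,s,\Lambda$.*

**Comparison with FNO.** Transport is a Fourier multiplier of modulus one. A single layer with separate weights for all frequencies represents it exactly, with $p=0$ and gain 2. The growth in Theorem 4.2(a) is therefore caused by weight sharing.

**Coordinate encodings.** DPOT adds a learned linear function of the coordinates to its input. Absorbing that function into $R$ leaves $\|p\|\le\sqrt d$. In our setting, such a network needs gain at least a positive power of $\nu$ to approximate transport when $s<d/4$.

## 5 Conclusion

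We determined when Fourier attention approximates all admissible operators with bounded gain and a bounded encoding. For $d\ge2$, the critical smoothness is $d/2$ for one layer and $d/4$ for every larger depth. Folding attains the optimal encoding norm, and random combs show that it cannot be improved.

## Broader Impact

This work is theoretical. It identifies inputs on which models with shared spectral weights and small norms must fail, and these may be useful as stress tests.

## References

- Alberti, S., Dern, N., Thesing, L., and Kutyniok, G. Sumformer: Universal approximation for efficient transformers. *TAG-ML*, 2023.
- Anil, C., Lucas, J., and Grosse, R. Sorting out Lipschitz function approximation. *ICML*, 2019.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Bartlett, P., Foster, D., and Telgarsky, M. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
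- Bhandari, A., Krahmer, F., and Raskar, R. On unlimited sampling. *SampTA*, 2017.
- Donoho, D. and Stark, P. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.
- Guibas, J., et al. Adaptive Fourier neural operators: Efficient token mixers for transformers. arXiv:2111.13587, 2021.
- Hao, Z., et al. DPOT: Auto-regressive denoising operator transformer for large-scale PDE pre-training. *ICML*, 2024.
- Kovachki, N., Lanthaler, S., and Mishra, S. On universal approximation and error bounds for Fourier neural operators. *JMLR*, 2021.
- Lanthaler, S. Operator learning of Lipschitz operators: An information-theoretic perspective. arXiv:2406.18794, 2024.
- Lanthaler, S., Li, Z., and Stuart, A. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
- Lanthaler, S. and Stuart, A. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
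- Li, Z., et al. Fourier neural operator for parametric partial differential equations. arXiv:2010.08895, 2020.
- Lyubarskii, Y. and Vershynin, R. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.
- Sloan, I. and Joe, S. *Lattice Methods for Multiple Integration*. Oxford, 1994.
- Wen, S. and Mishra, S. Does Transolver really need a Transformer? arXiv:2609.32525, 2026.

## Appendix A. Proof of Universal Approximation with Bounded Gain

### A.1 Preliminaries and Definitions

Bounding the operator norm by the Frobenius norm gives the Donoho–Stark inequality. For $S,\Sigma\subset X$,
$$\|1_\Sigma\mathcal F^{\pm1}(1_Sv)\|\le\sqrt{|S||\Sigma|/N}\;\|v\|.\tag{1}$$
We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant.

**Lemma A.1 (Sharing a map).** *Let $c_j$ be pairwise orthogonal vectors, called codes. Let $\psi_j$ be $\lambda$-Lipschitz maps with $|\psi_j|\le\lambda|c_j|$. Then one $\sqrt2\lambda$-Lipschitz map $\psi$ satisfies $\psi(z,c_j)=\psi_j(z)$ for all $j$.*

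*Proof.* For $j\ne j'$, we have $|\psi_j(z)-\psi_{j'}(z')|\le\lambda(|c_j|+|c_{j'}|)\le\sqrt2\lambda|c_j-c_{j'}|$. Apply Kirszbraun's theorem. ∎

**Lemma A.2 (GELU maps).** *For $\lambda>0$, a $\lambda$-Lipschitz map $f:\mathbb R^a\to\mathbb R^b$ can be approximated uniformly on any compact set by two-layer GELU MLPs that are globally $2\lambda$-Lipschitz.*

*Proof.* We use the sampling idea of Barron (1993). Add a dummy variable if needed so that $a$ is odd. Precompose $f$ with projection onto a large ball, multiply by a slowly varying cutoff, and mollify. We may thus assume that $f\in C_c^\infty$ and $\operatorname{Lip}f\le3\lambda/2$.

Fourier inversion in polar coordinates gives
$$f(x)=\int_{S^{a-1}}g_\omega(\omega\cdot x)\,d\omega,\qquad g_\omega(t)=\frac12\int_{\mathbb R}\hat f(r\omega)r^{a-1}e^{2\pi irt}dr .$$
The $g_\omega$ are real Schwartz functions, uniformly in $\omega$. Put $\sigma_\theta(t)=\mathrm{GELU}(\theta t)/\theta$. The functions $\sigma_\theta''$ form an approximate identity as $\theta\to\infty$. Hence
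$$f_\theta(x)=\iint g_\omega''(t)\,\sigma_\theta(\omega\cdot x-t)\,dt\,d\omega$$
converges to $f$ uniformly on $\mathbb R^a$, together with its gradient.

Fix a large $\theta$, and sample $(\omega,t)$ with density proportional to $|g_\omega''(t)|$. The resulting Monte Carlo averages are two-layer MLPs, and their values at $0$ converge almost surely. By the Vapnik–Chervonenkis theorem, empirical means of a fixed bounded function times the indicator of a half-space converge uniformly over half-spaces. Since $\sigma_\theta'$ has bounded variation, the gradients converge uniformly on $\mathbb R^a$. ∎

### A.2 Proof of Theorem 4.1

The proof has three steps. We show that folding preserves distances, build a decoder, and then realize the decoder by a network.

**Step 1. Folding preserves distances.** Put $y=f_\rho(u)$.

For $L=1$, take $\rho=CZ_1$ and $\Psi(u)=y$.

For $L=2$, take $\rho=Z_2$ and
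$$\beta_k=2^{11}\sqrt N\,\rho^{-1}\langle k\rangle^{-2s}\ \text{ if }\langle k\rangle^s\le320/\varepsilon,\qquad\beta_k=0\ \text{ otherwise}.$$
Then $\|\beta\|\le CZ_2^2/\rho=CZ_2$. With $f_0=0$, define
$$\zeta(k)=\big(f_{\beta_k}(\operatorname{Re}\mathcal Fu(k)),\,f_{\beta_k}(\operatorname{Im}\mathcal Fu(k))\big),\qquad\Psi(u)=(y,\zeta).$$

In both cases $\rho\ge1$ and $\Psi$ is $\sqrt2$-Lipschitz. We claim that, for $u,u'\in B_s$,
$$\|u-u'\|\ge\varepsilon/20\quad\Longrightarrow\quad\|u-u'\|\le4\|\Psi(u)-\Psi(u')\|.\tag{2}$$
Write $w=u-u'$ and $\eta=\|w\|$. Let $S=\{j:|w(j)|>\rho\}$ and $W=\{k:\langle k\rangle^s\le16/\eta\}$. Since $\|w\|_s\le2$,
$$|S|\le N\eta^2/\rho^2,\qquad\|1_{W^c}\mathcal Fw\|\le\eta/8,\qquad\|1_{S^c}w\|\le2\|y-y'\|.$$

For $L=1$, put $m=\max_{k\in W}\langle k\rangle\le C\nu$. Then $\eta|W|^{1/2}\le Cm^{d/2-s}\le\rho/8$, provided the constant in $\rho$ is large. By (1), $\|1_Sw\|\le\eta/4$, which gives (2).

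For $L=2$, let $\Sigma=\{k\in W:|\mathcal Fw(k)|>\beta_k\}$. On $W$ we have $\beta_k\ge8\sqrt N\eta^2/\rho$. Therefore $|\Sigma|\le\rho^2/(64\eta^2)$ and $|S||\Sigma|/N\le1/64$. By (1),
$$\begin{aligned}\eta&\le\|1_{W^c}\mathcal Fw\|+\|1_{W\setminus\Sigma}\mathcal Fw\|+\|1_\Sigma\mathcal F(1_Sw)\|+\|1_{S^c}w\|\\&\le\eta/4+2\|\zeta-\zeta'\|+2\|y-y'\|.\end{aligned}$$
This again gives (2).

**Step 2. Construction of the decoder.** Let $U$ be a maximal $\varepsilon/20$-separated subset of $B_s$. By (2), $\mathcal G\circ\Psi^{-1}$ is 4-Lipschitz on $\Psi(U)$. Extend it by Kirszbraun's theorem and project its values onto the unit ball. The resulting map $D$ satisfies
$$\|D(\Psi(u))-\mathcal G(u)\|\le(4\sqrt2+1)\varepsilon/20<\varepsilon/2\qquad(u\in B_s).$$

**Step 3. Realization by Fourier attention.** We write each new field into channels that were previously zero. Complex fields are stored as pairs of real fields. A complex output $z$ of $K_l$ passes through $\operatorname{Re}\mathcal F^{-1}$ as the pair $(z,-iz)$. These conventions cost absolute factors in the gain.

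Let $(\mathbf e_j)$ be the standard basis of $\mathbb R^X$, and write $v^\sharp(j)=v(j)\otimes\mathbf e_j$. We use two facts.

- For each fixed $k$, the map $v\mapsto\mathcal F^{\pm1}v^\sharp(k)$ is a linear isometry from $\|\cdot\|$ to the Euclidean norm.
- The *collapse* map $z\otimes\mathbf e_j\mapsto z$ is $\sqrt2$-Lipschitz on the union of these subspaces, and so extends globally.

Include the field $\rho\mathbf e_j$ in $p$. Its transform is $\rho\mathbf v_k$, where the $\mathbf v_k$ are orthonormal. It therefore supplies codes of length $\rho$ in both domains. By Lemma A.1, $R$ can produce $y^\sharp$ while retaining $u$ and $p$. Put $z=D(\Psi(u))$.

For $L=1$, frequency token $k$ recovers $y$ from $\mathcal Fy^\sharp(k)$ and outputs $\mathcal Fz^\sharp(k)$. This map is 4-Lipschitz, and its values have norm at most $1\le\rho$. Lemma A.1 therefore provides $K_1$. Then $M_1$ collapses $z^\sharp$ to $z$, and $Q$ reads that channel.

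For $L=2$, also include in $p$ the field whose transform is $\beta_k\mathbf e_k$. Then $\|p\|^2=\rho^2+\|\beta\|^2\le CZ_2^2$. The layers act as follows.

1. $K_1$ outputs $\zeta^\sharp(k)$, using the codes $\beta_k\mathbf e_k$. Using the codes $\rho\mathbf v_k$, it also outputs $\bar y\otimes\mathbf v_k$, where $\bar y=N^{-1/2}(y(j))_j$ has Euclidean norm $\rho$.
2. Spatial token $j$ receives $\mathcal F^{-1}\zeta^\sharp(j)$ and $\bar y\otimes\mathbf e_j$, which form an isometric copy of $\Psi(u)$. Using the codes $\rho\mathbf e_j$, $M_1$ outputs $\mathcal F^{-1}[(\mathcal Fz)^\sharp](j)$, whose norm is at most 1.
3. $K_2$ collapses $(\mathcal Fz)^\sharp$ to $\mathcal Fz$. Then $M_2$ copies $z$, and $Q$ reads it.

Every use of Lemma A.1 has an absolute constant $\lambda$. Finally, $B_s$ is compact, so Lemma A.2 lets us replace all maps by GELU MLPs with additional error below $\varepsilon/2$. The gain grows by at most an absolute factor. ∎

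## Appendix B. Proof of the Lower Bounds

### B.1 Preliminaries and Definitions

Write $P=\|p\|$, and let $\tau_h$ denote translation by $h$.

**Symmetry.** If $A$ is invertible modulo $n$, then $\mathcal F(v\circ A)=(\mathcal Fv)\circ A^{-\top}$. Hence, when $p=0$, replacing $u$ by $u\circ A$ replaces every hidden spatial field $h$ by $h\circ A$. Taking $A=-I$ shows that even inputs have even outputs.

Let $u$ be the multiple of $\cos(2\pi j_1/n)$ with norm $2^{-s}$. It lies in $B_s$, and $\mathcal Tu$ is odd. Removing $p$ changes the output by at most $\Lambda P$. Thus any network as in Theorem 4.2(a) satisfies
$$P\ge(2^{-s}-\varepsilon)/\Lambda\ge c/\Lambda.\tag{3}$$

**Bumps.** Fix a smooth even $\chi\ge0$ supported in $(-1,1)^d$ and equal to 1 on $[-\frac12,\frac12]^d$. For $1\le r\le n/4$, let $\varphi$ be the multiple of $\chi(j/r)$ with norm $\eta$. Then
$$\|\tau_h\varphi-\varphi\|\le C\frac{|h|}r\eta,\qquad\|\tau_h\mathcal F\varphi-\mathcal F\varphi\|\le C\frac{|h|r}n\eta,\qquad\|\varphi\|_s\le C\Big(\frac nr\Big)^s\eta.\tag{4}$$
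Indeed, finite differences of order $m$ have norm at most $C_mr^{-m}\eta$. This gives the first bound, and the third follows by Plancherel and interpolation. The second follows from the support of $\varphi$.

**Probes.** Put $\Lambda_l=\max(1,\operatorname{Lip}R)\prod_{i\le l}(1+\ell_i)$. The *probes* are the following fields, each 1-Lipschitz as a function of $(u,p)$:

- $(u,p)$ and $h_L/\Lambda_L$, each with weight 1;
- for each layer with $\ell_l>0$, the fields $h_{l-1}/\Lambda_{l-1}$ and $\mathcal F^{-1}K_l(\mathcal Fh_{l-1})/(\Lambda_{l-1}\operatorname{Lip}K_l)$, each with weight $\ell_l/(1+\ell_l)$.

We call the probes $h_{l-1}/\Lambda_{l-1}$ *spectral* and the others *spatial*. The weights $\alpha_i$ satisfy $\sum_i\alpha_i\le2+2\ln\Lambda\le2\Lambda$, regardless of depth.

For probe $f_i$, let $a_i=f_i(u,0)-f_i(0,0)$ and $b_i=f_i(0,p)-f_i(0,0)$. Then $\|a_i\|\le\|u\|$ and $\|b_i\|\le P$. The *overlap* $o_i$ is $\|\min(|a_i|,|b_i|)\|$ for a spatial probe and $\|\min(|\mathcal Fa_i|,|\mathcal Fb_i|)\|$ for a spectral probe. Finally, define
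$$\Delta f=f(u,p)-f(u,0)-f(0,p)+f(0,0).$$

**Lemma B.1 (Interaction requires overlap).** $\|\Delta\mathcal N\|\le2\Lambda\sum_i\alpha_io_i$.

*Proof.* Every Lipschitz map $\psi$ satisfies
$$|\psi(z+a+b+e)-\psi(z+a)-\psi(z+b)+\psi(z)|\le\operatorname{Lip}\psi\,\big(|e|+2\min(|a|,|b|)\big).\tag{5}$$
Apply this to $K_l$ and then to $M_l\circ\operatorname{Re}$. If $o,o'$ are the two overlaps of layer $l$, we obtain
$$\frac{\|\Delta h_l\|}{\Lambda_l}\le\frac{\|\Delta h_{l-1}\|}{\Lambda_{l-1}}+\frac{2\ell_l}{1+\ell_l}(o+o').$$
Sum over $l$, and apply (5) to $R$ and $Q$. ∎

**Lemma B.2 (Bumps stay localized).** *Let $\kappa\ge8$, $\kappa^2\le r\le n/\kappa^2$ and $u=\varphi$. Put $S=\{|j|\le2\kappa r\}$, $\Sigma=\{|k|\le2\kappa n/r\}$ and $\gamma=C\Lambda^5/\kappa$. Every probe satisfies*
$$\|1_{S^c}a_i\|\le\gamma\eta,\qquad\|1_{\Sigma^c}\mathcal Fa_i\|\le\gamma\eta.$$

*Proof.* For an integer $1\le m\le n$, let $I=\{0,\dots,m-1\}^d$ and
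$$[a]_m=\max_{h\in I}\|\tau_ha-a\|+m^{-d/2}\|a\|.$$
Comparing $a(0)$ with the smallest value of $|a|$ on $I$ gives $|a(0)|\le\sqrt N\,[a]_m$.

At $(u,p)=(0,0)$, every hidden field $z$ is constant off the origin, since tokenwise maps and $\mathcal F$ preserve this property. For such a $z$ and a 1-Lipschitz $\psi$, let $a'=\psi(z+a)-\psi(z)$. Replacing $z(0)$ by the common value changes $a'$ only at the origin, by at most $2|a(0)|$. Hence
$$\|\tau_ha'-a'\|\le\|\tau_ha-a\|+4|a(0)|/\sqrt N,$$
and so $[a']_m\le5[a]_m$. Also $|a'|\le|a|$ pointwise, so Plancherel gives $[\mathcal F^{\pm1}a']_m\le[\mathcal F^{\pm1}a]_m$.

Layer $l$ therefore multiplies each of $[a]_m$ and $[\mathcal Fa]_m$ by at most $1+5\ell_l\le(1+\ell_l)^5$. Take $m=\lfloor r/\kappa\rfloor$ for the first quantity and $m=\lfloor n/(\kappa r)\rfloor$ for the second. By (4) and $d\ge2$, both are at most $C\Lambda^5\eta/\kappa$ at every probe.

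If $|k|\ge n/m$, the average of $e^{2\pi ik\cdot h/n}$ over $h\in I$ has modulus at most $1/2$. Thus $\|1_{|k|\ge n/m}\mathcal F^{\pm1}v\|\le2[v]_m$. Apply this to $v=a_i$ and $v=\mathcal Fa_i$. ∎

### B.2 Proof of Theorem 4.2(a)

We construct a random comb, bound its overlaps in both domains, and then choose its scale. Let $\kappa=C_0\Lambda^7$, with $C_0=C_0(d,s)$ large. Fix parameters
$$\kappa^{4d+4}\le\mu\le n/\kappa^2,\qquad1\le\xi^2\le\ln\mu,$$
and set
$$t=\mu^{d/2}/\xi^2,\qquad r=nt^{1/d}/\mu,\qquad\theta=(r/n)^d=t/\mu^d .$$
The comb will have about $t$ teeth and frequencies of size about $\mu$. We have $t\ge\mu/\ln\mu\ge\sqrt\mu\ge\kappa^{2d+2}$, and Lemma B.2 applies to $r$. Its sets satisfy
$$|S|/N\le C\kappa^d\theta,\qquad|\Sigma|\le C\kappa^d/\theta.$$

**Step 1. Construction of the comb.** By Chebyshev's estimate, $[t,2t]$ contains at least $ct/\ln t$ primes. Choose one, $q$, uniformly. For uniform $g\in(\mathbb Z/q)^d$, let
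$$\Gamma=\{k\in\mathbb Z^d:k\cdot g\equiv0\pmod q\}.$$
Each $k\notin q\mathbb Z^d$ lies in $\Gamma$ with probability $1/q$. By a union bound, with probability at least $1/2$ we have $g\ne0$ and $|k|\ge q^{1/d}/12$ for all nonzero $k\in\Gamma$. For each $q$, condition on this event. Probabilities at most double.

By Hermite's inequality, a lattice of covolume $q$ has a basis whose lengths have product at most $C_dq$. Let the rows of $A$ be such a basis of $\Gamma$. The lower bound on lengths and Cramer's rule give
$$\|A\|_{\rm op}\le Ct^{1/d},\qquad\|A^{-1}\|_{\rm op}\le Ct^{-1/d}.$$
Moreover, $A^\top\mathbb Z^d=\Gamma$ and $A^{-1}\mathbb Z^d=\mathbb Z^d+\mathbb Zg/q$. Since $|\det A|=q$ is odd, $A$ is invertible modulo $n$.

Take $u=\varphi\circ A$ with $\eta=c_0\mu^{-s}$. By (4), $\|u\|_s\le Ct^{s/d}\|\varphi\|_s\le1$ when $c_0=c_0(d,s)$ is small. By symmetry, the probe differences for $u$ are $a_i\circ A$, where $a_i$ are those of Lemma B.2.

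**Step 2. Spectral overlaps.** For $m\in\Sigma$, we have $|A^\top m|\le C\kappa\mu<\kappa^2\mu/2\le n/2$, so no reduction modulo $n$ occurs. Let
$$\Sigma_0=\{m\in\Sigma:|A^\top m|\le\mu/\kappa^2\ \text{ or }\ A^\top m\in q\mathbb Z^d\}.$$
Counting the two kinds of elements gives $|\Sigma_0|\le C\kappa^{-2d}/\theta+C(\kappa\mu/t)^d$. Hence
$$|S||\Sigma_0|/N\le C(\kappa^{-d}+\kappa^{2d}t^{1-d})\le C\kappa^{-2}.$$
By (1) and Lemma B.2, $\mathcal Fa_i$ has norm at most $C\gamma\eta$ outside $\Sigma\setminus\Sigma_0$.

The set $A^\top(\Sigma\setminus\Sigma_0)$ lies in the annulus $\Omega_\mu=\{\mu/\kappa^2<|k|\le\kappa^2\mu\}$. It contains any given frequency with probability at most $2/t$. Since $b_i$ does not depend on $A$, spectral probes satisfy
$$\mathbb E\,o_i\le C\gamma\eta+\sqrt{2/t}\;\|1_{\Omega_\mu}\mathcal Fb_i\|.\tag{6}$$

**Step 3. Spatial overlaps.** Let $S_A=\{j:Aj\in S\}$. If $j\in S_A$, then $j/n$ is within sup-distance $\delta=C\kappa/\mu\ge1/n$ of a multiple of $g/q$ on the unit torus. Put $\pi(j)=\Pr(j\in S_A)$ for $|j|>\delta n$, and $\pi(j)=0$ otherwise.

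Let $V_q(x)$ count the points of $q^{-1}\mathbb Z^d/\mathbb Z^d$ within distance $2\delta$ of $x$. Before conditioning, each of $g,2g,\dots,(q-1)g$ is uniform. Hence $\pi(j)\le Ct^{1-d}\,\mathbb E_qV_q(x)$ throughout the grid cell of $j$. Integrating over cells gives
$$\|\pi\|^2\le Ct^{2-2d}\,\mathbb E_{q,q'}\int V_qV_{q'},$$
where $q'$ is an independent copy of $q$.

If $q\ne q'$, the Chinese remainder theorem shows that differences between the two point sets cover the grid of spacing $1/(qq')$ exactly once. Since $\delta t^2\ge1$,
$$\int V_qV_{q'}\le(4\delta)^d(8\delta qq'+1)^d\le C(\delta t)^{2d}.$$
If $q=q'$, the integral is at most $C((\delta t)^{2d}+(\delta t)^d)$. This case has probability at most $C\ln t/t\le C(\delta t)^d$, because $t\ge\sqrt\mu$ and $\delta t\ge1/\ln\mu$. Altogether,
$$\|\pi\|\le Ct\delta^d\le C\kappa^d\theta.$$

Define the deterministic set $E=\{|j|\le\delta n\}\cup\{\pi>\kappa^{3d+2}\theta\}$. Then
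$$\frac{|\Sigma|}N\,\mathbb E|E\cap S_A|\le\frac{C\kappa^d}\theta\Big(\delta^d+\frac{\|\pi\|^2}{\kappa^{3d+2}\theta}\Big)\le C\Big(\frac{\kappa^{2d}}t+\kappa^{-2}\Big)\le C\kappa^{-2}.$$
By (1) and Lemma B.2, the expected norm of $a_i\circ A$ outside $S_A\setminus E$ is at most $C\gamma\eta$. Each point belongs to $S_A\setminus E$ with probability at most $\kappa^{3d+2}\theta$. Thus spatial probes satisfy
$$\mathbb E\,o_i\le C\gamma\eta+(\kappa^{3d+2}\theta)^{1/2}P.\tag{7}$$

**Step 4. Choice of scale.** Define
$$P_\mu^2=\frac1{2\Lambda}\sum_{i\text{ spectral}}\alpha_i\|1_{\Omega_\mu}\mathcal Fb_i\|^2 .$$
Over disjoint annuli, these quantities sum to at most $P^2$. Lemma B.1, (6), (7) and Cauchy–Schwarz give, for large $C_0$,
$$\mathbb E\|\Delta\mathcal N\|\le\eta/10+\kappa^C\mu^{-d/4}(P/\xi+\xi P_\mu).$$

On the other hand, $\mathcal Tu(j)=\varphi(Aj-h)$ with $h=\frac n4Ae_1$. Since $A$ is invertible modulo 2, we have $|2h|=n/2$. Thus $\mathcal Tu$ and its reflection have disjoint supports, and its odd part has norm $\eta/\sqrt2$. The field $\mathcal N(u,0)-\mathcal N(0,0)$ is even, while $\mathcal N(u,p)-\mathcal N(0,p)$ is within $2\varepsilon$ of $\mathcal Tu$. Therefore $\|\Delta\mathcal N\|\ge\eta/\sqrt2-2\varepsilon$.

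Choose $c_1\le1$ and $\varepsilon_0$ so that $\mu\le c_1\nu$ implies $\eta\ge10\varepsilon$. For such $\mu$,
$$\mu^{d/4-s}\le\kappa^C(P/\xi+\xi P_\mu).\tag{8}$$
Put $\mu_*=c_1\nu/\kappa^2$. If $s>d/4$ or $\mu_*<\kappa^{8d+16}$, then $Z_2\le\kappa^C$ and (3) proves the claim. Otherwise there are two cases.

- If $s<d/4$, take $\mu=\mu_*$ and $\xi=1$ in (8). This gives $P\ge\kappa^{-C}\nu^{d/4-s}$.
- If $s=d/4$, put $J=\lceil\ln\mu_*/(8\ln\kappa)\rceil$. The scales $\mu_*\kappa^{-4i}$ with $0\le i<J$ exceed $\sqrt{\mu_*}$ and have disjoint annuli. One of them satisfies $P_\mu\le P/\sqrt J$. Taking $\xi=J^{1/4}$ in (8) gives $P\ge\kappa^{-C}(\ln2\nu)^{1/4}$.

In both cases $P\ge c\Lambda^{-C}Z_2$. ∎

### B.3 Proof of Theorem 4.2(b)

Let $\mu=c_1\nu$, and take a bump with $r=n/\mu$ and $\eta=c_0\mu^{-s}$. Choose the constants so that $\varphi\in B_s$ and $2^{-d/2}\eta\ge4\varepsilon$. Its support $S$ has density $\theta\le C\mu^{-d}$. For uniform $y\in X$, put $u_y=\varphi(\cdot-y)$. For a family of fields $v_y$, define
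$$\|v_y\|_*^2=\mathbb E_y\,\frac1N\sum_j|v_y(j)|^2\,1_S(2j-y).$$
Then $\|\mathcal Du_y\|_*=2^{-d/2}\eta$. For every integer $m$, the map $(j,y)\mapsto(j-my,\,2j-y)$ is bijective, because $2m-1$ is odd. Hence every fixed field $v$ satisfies
$$\|v(\cdot-my)\|_*=\sqrt\theta\,\|v\|.\tag{9}$$

Let $a=R(\varphi,0)-R(0,0)$. By (5),
$$R(u_y,p)-R(0,p)=a(\cdot-y)+w_y,\qquad\mathbb E\|w_y\|^2\le4(\operatorname{Lip}R)^2\theta P^2.$$
Write $z=\mathcal FR(0,p)$, and expand in the phase:
$$K_1\big(z(k)+e^{-i\vartheta}\mathcal Fa(k)\big)-K_1(z(k))=\sum_{m\in\mathbb Z}c_m(k)e^{-im\vartheta}.$$
The left side and its derivative in $\vartheta$ are bounded by $\operatorname{Lip}K_1\,|\mathcal Fa(k)|$. Parseval and Cauchy–Schwarz give $\sum_m\|c_m\|\le C\operatorname{Lip}K_1\,\|a\|$.

Up to an error of norm $\operatorname{Lip}K_1\,\|w_y\|$, the input $u_y$ therefore changes $\mathcal F^{-1}K_1(\mathcal Fh_0)$ by
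$$\sum_m(\mathcal F^{-1}c_m)(\cdot-my).$$
It changes the skip connection pointwise by at most $\operatorname{Lip}R\,|u_y|$. Applying (9) term by term yields
$$2^{-d/2}\eta-2\varepsilon\le\|\mathcal N(u_y,p)-\mathcal N(0,p)\|_*\le C\Lambda\mu^{-d/2}(\eta+P).$$
Since $\nu\ge C\Lambda$ and $d\ge2$, the term in $\eta$ on the right can be absorbed. We obtain $P\ge c\Lambda^{-1}\mu^{d/2-s}$. ∎

## Appendix C. Limitations of the Work

The results concern worst-case approximation and say nothing about training. The constructions use up to $O(N^2)$ channels and MLPs of unrestricted size. The power of $\Lambda$ in Theorem 4.2(a) is not optimized. We do not treat $d=1$, patchification or group normalization.

The hard inputs have tall, narrow peaks. For inputs bounded pointwise by 1, the proof in A.2 applies with $\rho=2$ and $S=\emptyset$, so one layer with a bounded encoding suffices.
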